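# Temporal-Difference Learning Without On-Line Sampling: Updating Where Learners Disagree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear TD(0) converges when states are sampled along a trajectory, and it can diverge when they are drawn from a distribution unrelated to the dynamics. We ask whether a sampler can prevent divergence by watching the weights instead of following the chain, and we show that it can. Several copies of TD(0) are trained on the same transitions with randomly perturbed costs, and each update is made at a state where the copies disagree most. Under this rule, unmodified TD(0) converges with probability 1 to the cost-to-go function whenever that function is representable. This holds for every Markov chain, every discount factor $\alpha<1$, and any $K$ bounded, linearly independent basis functions. With a suitably normalized basis, $O(K/(1-\alpha))$ copies suffice for the whole infinite run. When the disagreement is computed exactly, we also bound the maximum-norm error without assuming representability, and the bound involves neither the number of states nor a mixing time. Finally, we determine exactly how accurately the disagreement must be maximized, and we show that samplers without feedback have no comparable guarantee.

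## 1 Introduction

Temporal-difference learning (Sutton, 1988) estimates the discounted future cost of a Markov chain by adjusting a weight vector after each observed transition. A user who has a simulator must decide at which states to make the adjustments. With function approximation, this decision determines whether the method works at all.

Tsitsiklis and Van Roy (1996) proved convergence for linear approximators when the states come from a single trajectory of an ergodic chain. They also studied *$q$-sampled* TD(0), which draws states from a fixed distribution $q$. For every $q$ and every discount factor above $5/6$, they found a chain and a basis function for which it diverges. As in the example of Baird (1995), this happens even though the cost-to-go function is exactly representable. They concluded that the sampling has to follow the chain.

Later remedies are mainly of three kinds. The first changes the update, as in gradient methods (Sutton et al., 2009). The second uses trajectories in another way, through emphatic weights (Sutton et al., 2016), sufficiently long multi-step returns (Lee, 2024), or rollouts from selected states (Lattimore et al., 2020). The third estimates transition statistics and solves for a stabilizing distribution (Kolter, 2011).

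The divergence theorem suggests another question. Its distribution $q$ ignores the dynamics, but it also ignores the weights. *Is there a rule that chooses the next state from the current weights alone, and under which ordinary one-step TD(0) works for every chain?*

We show that there is, if the rule may look at the weights of several learners. The rule is to sample where their predictions differ most. This idea is familiar from sequential design (Wynn, 1970) and query by committee (Seung et al., 1992), and related heuristics have been used with temporal differences (Geist and Pietquin, 2010; Carrasco-Davis et al., 2025). Its purpose in those works is to use data efficiently. To our knowledge, it has not been shown to remove the instability of TD(0).

We obtain the following results.

1. Disagreement sampling makes TD(0) converge with probability 1 to any representable cost-to-go function. The chain need not be ergodic.
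2. For an arbitrary cost-to-go function, we give a finite-time error bound in the maximum norm.
3. An ensemble of fixed finite size suffices for convergence. The sampler then has no memory and never sees a transition.
4. Under the same sampling principle, Q-learning with arbitrary basis functions is bounded on every sample path.
5. It suffices to attain a fraction $\theta>\alpha^2$ of the largest disagreement, and this threshold is exact. Samplers fixed in advance can diverge or be exponentially slow, even when they are tailored to the basis functions.

Section 2 defines the sampling rules, and Section 3 explains informally why they work. Section 4 states the main theorem, which is proved in Sections 5 and 6. Section 7 treats finite ensembles, Section 8 treats changing policies, and Section 9 gives the converse results. Section 10 concludes.

## 2 Definition of Disagreement Sampling

Consider a Markov chain on a finite or countable set $S$, with transition probabilities $p_{ij}$, transition costs $g(i,j)$, and discount factor $\alpha\in(0,1)$. Its cost-to-go function $J^*$ is the unique bounded solution of
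$$J^*(i)=\sum_j p_{ij}\big(g(i,j)+\alpha J^*(j)\big).$$
We approximate $J^*(i)$ by $\phi(i)'r$, where $\phi(i),r\in\Re^K$, and we write $\Phi'r$ for the resulting function. We call $J^*$ *representable* if $J^*=\Phi'r^*$ for some $r^*$. The Euclidean norm is $\|\cdot\|$, and $\|J\|_\infty=\sup_i|J(i)|$.

At iteration $t$, a sampler selects a state $i_t$. Let $\mathcal F_t$ be the history up to and including this selection. A simulator then returns $j_t$, with $\Pr(j_t=j\mid\mathcal F_t)=p_{i_tj}$. Put $\phi_t=\phi(i_t)$ and $\psi_t=\phi(j_t)$. Starting from a fixed vector $r_0$, TD(0) performs the update
$$r_{t+1}=r_t+\gamma_t\phi_t\big(g(i_t,j_t)+\alpha\psi_t'r_t-\phi_t'r_t\big)=B_tr_t+\gamma_t\phi_t\,g(i_t,j_t),\tag{1}$$
where $\gamma_t$ is a step size and
$$B_t=I+\gamma_t\phi_t(\alpha\psi_t-\phi_t)'.$$
We leave this update unchanged and specify only the choice of $i_t$.

Run $m$ additional learners $r_t^1,\dots,r_t^m$ on the same transitions. Learner $k$ starts at $r_0+u_0^k$ and observes the costs $g(i_t,j_t)+\eta_t^k$. Here $u_0^k\sim N(0,I)$ and $\eta_t^k\sim N(0,1)$, each drawn independently of everything that precedes it. This way of forming an ensemble comes from work on randomized value functions (Lu and Van Roy, 2017; Osband et al., 2019). The differences $u_t^k=r_t^k-r_t$ satisfy
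$$u_{t+1}^k=B_tu_t^k+\gamma_t\phi_t\eta_t^k.\tag{2}$$
The *ensemble rule* selects a state that maximizes, at least approximately, the disagreement
$$v_t(i)=\sum_{k=1}^m\big(\phi(i)'r_t^k-\phi(i)'r_t\big)^2 .$$

For a given sequence of transitions, the covariance generated by (2) can be computed without simulation:
$$C_0=I,\qquad C_{t+1}=B_tC_tB_t'+\gamma_t^2\phi_t\phi_t'.\tag{3}$$
The *exact rule* uses $v_t(i)=\phi(i)'C_t\phi(i)$, which corresponds to an infinite ensemble. Recursion (3) takes $O(K^2)$ operations per step. Both rules also require a search for a state at which $v_t$ is large.

## 3 Understanding Disagreement Sampling

This section is informal. Suppose that all costs are zero, so that $r_t$ is itself the error. If $\gamma_t\|\phi_t\|^2\le1$, expanding (1) gives
$$\|r_{t+1}\|^2\le\|r_t\|^2+\gamma_t\big(\alpha^2(\psi_t'r_t)^2-(\phi_t'r_t)^2\big).$$
An update can therefore do harm only if the error at the successor exceeds the error at the sampled state. On-line sampling rules this out on average, because the two states have the same distribution. We could rule it out at every step by sampling the state with the largest error. That choice is safe wherever the chain goes next.

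With nonzero costs, the error is unknown. The differences between learners are known, however, and they are propagated by the same matrices $B_t$. Summing the inequality over the ensemble shows that sampling the state of largest disagreement draws the learners together.

It remains to exclude the possibility that they agree on a wrong answer, or diverge together. The usual argument would average $B_t$ and look for a negative definite drift matrix, but here the sampling frequencies need not settle down. Instead, we measure the error $e_t$ in units of the disagreement:
$$V_t=e_t'C_t^{-1}e_t .$$
Replacing $e$ by $Be$ and $C$ by $BCB'$ leaves this quantity unchanged. The matrices responsible for instability thus cancel, and what remains resembles recursive least squares. We will show that $V_t$ grows more slowly than $C_t$ shrinks.

## 4 Convergence Result

Our first assumption concerns the costs. We assume nothing about the transition probabilities.

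**Assumption 1** *The costs satisfy $g_{\max}=\sup_{i,j}|g(i,j)|<\infty$.*

The second assumption holds, after a common rescaling, for any bounded and linearly independent basis functions.

**Assumption 2** *We have $\|\phi(i)\|\le1$ for all $i$. For some $\omega>0$ and some distribution $q$ on $S$,*
$$\sum_iq(i)\phi(i)\phi(i)'\succeq\omega I .$$

The algorithm never uses $q$. Taking traces shows that $\omega\le1/K$. If $S$ is finite, the theorem of Kiefer and Wolfowitz (1960) provides a basis of the same function space for which $\omega=1/K$. We call such a basis *normalized*.

The third assumption specifies the accuracy of the search.

**Assumption 3** *For some $\theta\in(\alpha^2,1]$ and all $t$, we have $v_t(i_t)\ge\theta\sup_iv_t(i)$.*

The last assumption concerns the step sizes.

**Assumption 4** *The $\gamma_t$ are deterministic and nonincreasing, with $0<\gamma_t\le1/4$, $\sum_t\gamma_t=\infty$, and $\sum_t\gamma_t^2<\infty$.*

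Throughout, we write
$$\kappa=\theta-\alpha^2,\qquad\rho=\kappa\omega,\qquad\Gamma_t=\sum_{s<t}\gamma_s .$$
Our quantitative statements use the step sizes
$$\gamma_t=\frac{4}{\rho t+16}.\tag{4}$$
These do not depend on the chain, and they satisfy $\Gamma_t\le(4/\rho)\log(1+t)$.

**Theorem 1** *Under Assumptions 1–4, the following hold for the exact rule.*

*(a) If $J^*=\Phi'r^*$, then $r_t\to r^*$ with probability 1.*

*(b) Use the step sizes (4), and fix any $r^\circ\in\Re^K$ and $\delta\in(0,1)$. Let $\epsilon=\|\Phi'r^\circ-J^*\|_\infty$, let $\sigma>0$ bound $|g(i,j)+\alpha\phi(j)'r^\circ-\phi(i)'r^\circ|$ for all $i,j$, and put*
$$R_t=\|r_0-r^\circ\|^2+\sigma^2\big(40\Gamma_t+8\log(1/\delta)\big).$$
*With probability at least $1-\delta$, for all $t\ge1$,*
$$\|r_t-r^\circ\|^2\le\frac{20}{\rho^2}\Big(8\epsilon^2+\frac{R_t}{t}\Big).$$

*(c) On the same event, the averages $\bar r_t=\frac1t\sum_{s=t}^{2t-1}r_s$ satisfy, for all $t\ge16K$,*
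$$\|\Phi'\bar r_t-J^*\|_\infty\le\epsilon+\frac{5}{\kappa\sqrt\omega}\Big(8\epsilon^2+\frac{R_{2t}}{t}\Big)^{1/2}.$$
*Consequently, with probability 1,*
$$\limsup_{t\to\infty}\|\Phi'\bar r_t-J^*\|_\infty\le\frac{16}{\kappa\sqrt\omega}\,\min_r\|\Phi'r-J^*\|_\infty .$$

For a normalized basis and $\theta=1$, the last factor is $16\sqrt K/(1-\alpha^2)$. If $J^*$ is also representable, the squared maximum-norm error is $O\big(\sigma^2K^2\log t/((1-\alpha)^3t)\big)$ as $t\to\infty$.

We now compare this theorem with earlier results. The error bound of Tsitsiklis and Van Roy (1996) is weighted by the steady-state distribution, so it says little about rarely visited states. Finite-time bounds for on-line sampling (Bhandari et al., 2018; Lee and Orabona, 2026) involve a mixing time, and their fast rates involve the smallest eigenvalue of the steady-state second-moment matrix of $\phi$. Theorem 1 controls every state, and $\omega$ may be computed from the most favorable distribution.

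A fixed Kiefer–Wolfowitz design guarantees stability of TD(0) when $\alpha\sqrt K<1$, but Section 9 shows that no fixed design works in general. Regression on rollouts from such a design (Lattimore et al., 2020) has a better approximation factor than ours, of order $\sqrt K$, but it needs long trajectories. The closest result is that of Kolter (2011), who showed that distributions other than the steady state can stabilize TD(0). His are found by solving a matrix inequality built from transition statistics, whereas our rule solves no such problem.

Theorem 1 also applies when trajectories cannot be generated. Suppose that the simulator accepts only states in a finite set $S_0$, and that every $\sqrt\theta\,\phi(j)$ lies in the convex hull of $\{\pm\phi(i):i\in S_0\}$. By convexity, maximizing $v_t$ over $S_0$ satisfies Assumption 3, even if every successor lies outside $S_0$.

In one respect, the theorem gives less than its on-line counterpart. If $J^*$ is not representable, it bounds the error but does not assert convergence to a point. That stronger assertion is false under our assumptions. Two absorbing states with equal features and different costs always tie, and a sampler may alternate between them in ever longer runs.

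## 5 Preliminaries

Assumptions 1–4 are in force throughout this section. The first lemma is the only place where the sampling rule enters directly.

**Lemma 1** *Let $C$ be positive semidefinite, let $\bar v=\sup_i\phi(i)'C\phi(i)$, and suppose that $\phi_t'C\phi_t\ge\theta\bar v$. Then, for every possible successor $j_t$,*
$$\operatorname{tr}(B_tCB_t')\le\operatorname{tr}C-\kappa\gamma_t\bar v .$$
*Moreover, $\bar v\ge\omega\operatorname{tr}C$.*

**Proof:** Put $a=\alpha\psi_t-\phi_t$. Since $\gamma_t\|\phi_t\|^2\le1$,
$$\begin{aligned}
\operatorname{tr}(B_tCB_t')-\operatorname{tr}C&=2\gamma_t\phi_t'Ca+\gamma_t^2\|\phi_t\|^2a'Ca\\
&\le\gamma_t(2\phi_t'Ca+a'Ca)\\
&=\gamma_t(\alpha^2\psi_t'C\psi_t-\phi_t'C\phi_t)\\
&\le\gamma_t(\alpha^2-\theta)\bar v .
\end{aligned}$$
For the second claim, $\bar v\ge\sum_iq(i)\phi(i)'C\phi(i)\ge\omega\operatorname{tr}C$. **q.e.d.**

Under the exact rule, let $\tau_t=\operatorname{tr}C_t$ and $\bar v_t=\sup_iv_t(i)$. Lemma 1 gives
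$$\tau_{t+1}\le\tau_t-\kappa\gamma_t\bar v_t+\gamma_t^2\le(1-\rho\gamma_t)\tau_t+\gamma_t^2 .\tag{5}$$
We next deduce how fast the disagreement vanishes.

**Lemma 2** *The following hold on every sample path.*

*(a) We have $\tau_t\le K+\Gamma_t/4$ and $(1+\Gamma_t)\tau_t\to0$.*

*(b) For the step sizes (4), with $n_t=t+16/\rho$,*
$$\tau_t\le\frac{20}{\rho^2n_t},\qquad\sum_{s<t}(n_s-1)\bar v_s\le\frac{8(16K+t)}{\kappa^2\omega}.$$

**Proof:** The first bound in (a) follows by summing (5). For $t\ge s$, monotonicity of the step sizes gives
$$\gamma_t\Gamma_{t+1}\le\gamma_t\Gamma_s+\sum_{k\ge s}\gamma_k^2 .$$
Letting first $t$ and then $s$ tend to infinity, we see that $\gamma_t\Gamma_{t+1}\to0$. By (5), the sequence $w_t=(1+\Gamma_t)\tau_t$ satisfies
$$w_{t+1}\le\Big(1+\frac{\gamma_t}{1+\Gamma_t}\Big)(1-\rho\gamma_t)w_t+\gamma_t^2(1+\Gamma_{t+1}).$$
For large $t$, the right side is at most $(1-\rho\gamma_t/2)w_t+o(\gamma_t)$. Since $\sum_t\gamma_t=\infty$, it follows that $w_t\to0$.

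For (b), put $c=4/\rho$, so that $\gamma_t=c/n_t$. Applying $\bar v_t\ge\omega\tau_t$ to half of the negative term in (5) gives
$$\tau_{t+1}\le\Big(1-\frac2{n_t}\Big)\tau_t-\frac{\kappa c}{2n_t}\bar v_t+\frac{c^2}{n_t^2}.$$
Multiply by $n_t(n_t-1)$ and sum. Since $n_0=4c$ and $\tau_0=K$,
$$(n_t-1)(n_t-2)\tau_t+\frac{\kappa c}{2}\sum_{s<t}(n_s-1)\bar v_s\le c^2(16K+t).$$
This gives the second bound. Because $\rho\le1/K$, we have $n_t\ge16K+t\ge16$, and hence $(n_t-1)(n_t-2)\ge\frac45n_t^2$. This gives the first bound. **q.e.d.**

We now turn to the error. Fix $r^\circ$ and $\sigma$ as in Theorem 1(b), and define
$$e_t=r_t-r^\circ,\qquad\xi_t=g(i_t,j_t)+\alpha\psi_t'r^\circ-\phi_t'r^\circ,\qquad\bar\xi_t=E[\xi_t\mid\mathcal F_t].$$
Let $b_t=\det B_t=1+\gamma_t(\alpha\psi_t-\phi_t)'\phi_t$. Since $-2\le(\alpha\psi_t-\phi_t)'\phi_t\le\|\phi_t\|-\|\phi_t\|^2\le1/4$, we have
$$\tfrac12\le1-2\gamma_t\le b_t\le1+\gamma_t/4\le\tfrac{17}{16}.\tag{6}$$
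Also, $B_t\phi_t=b_t\phi_t$. With $f_t=\gamma_t\phi_t/b_t$, recursions (1) and (3) therefore become
$$e_{t+1}=B_t(e_t+f_t\xi_t),\qquad C_{t+1}=B_t(C_t+f_tf_t')B_t'.\tag{7}$$
In particular, every $C_t$ is positive definite.

The next two lemmas adapt the quadratic-form and determinant method of stochastic regression (Lai and Wei, 1982; Abbasi-Yadkori et al., 2011). An extra step is needed because $f_t$ depends on $j_t$ and is thus correlated with $\xi_t$.

**Lemma 3** *Let $C$ be positive definite and $\mathcal F_t$-measurable. Put*
$$\Delta=(e_t+f_t\xi_t)'(C+f_tf_t')^{-1}(e_t+f_t\xi_t)-e_t'C^{-1}e_t,\qquad\ell=\log(1+f_t'C^{-1}f_t).$$
*Then $\Delta\le\xi_t^2$. Furthermore, there is an $\mathcal F_t$-measurable scalar $x$ such that*
$$\Delta\le2\bar\xi_t^2+\sigma^2(\ell+128\gamma_t^2)+2x(\xi_t-\bar\xi_t)-x^2/4 .$$

**Proof:** We omit time subscripts. The scalars $h=\gamma^2\phi'C^{-1}\phi$ and $y=\gamma\phi'C^{-1}e$ are $\mathcal F_t$-measurable. The Sherman–Morrison formula gives
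$$\Delta=\xi^2-\frac{(b\xi-y)^2}{b^2+h}=\frac{h\xi^2+2b\xi y-y^2}{b^2+h},$$
which proves the first claim.

Let $x=y/(1+h)$. We have $h/(b^2+h)\le\log(1+h/b^2)=\ell$. By (6), we also have $y^2/(b^2+h)\ge\frac78x^2$. Finally,
$$\frac{b}{b^2+h}=\frac{1+\beta}{1+h},\qquad\text{where}\quad\beta=\frac{(1-b)(b-h)}{b^2+h}.$$
By (6), $|1-b|\le2\gamma$ and $|b-h|\le2(b^2+h)$, so $|\beta|\le4\gamma$. Thus
$$\Delta\le\sigma^2\ell+2x\xi(1+\beta)-\tfrac78x^2 .$$
The second claim now follows from $2x\bar\xi\le x^2/2+2\bar\xi^2$ and $2x\xi\beta\le x^2/8+128\sigma^2\gamma^2$. **q.e.d.**

Summing these increments bounds the error in units of the disagreement.

**Lemma 4** *Under the exact rule, $V_t=e_t'C_t^{-1}e_t$ satisfies*
$$V_t\le\|e_0\|^2+\sum_{s<t}\xi_s^2$$
*on every sample path. With probability at least $1-\delta$, it also satisfies*
$$V_t\le R_t+2\sum_{s<t}\bar\xi_s^2\qquad\text{for all }t.$$

**Proof:** By (7), the matrix $B_t$ cancels from $V_{t+1}$. Hence $V_{t+1}-V_t$ is the quantity $\Delta$ of Lemma 3 with $C=C_t$, and the first claim follows.

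Let $\ell_t$ and $x_t$ be the corresponding values of $\ell$ and $x$. Taking determinants in (7), we obtain
$$\sum_{s<t}\ell_s=\log\det C_t-2\sum_{s<t}\log b_s .$$
Lemma 2(a) gives $\log\det C_t\le\tau_t-K\le\Gamma_t/4$, and (6) gives $-2\log b_s\le6\gamma_s$. Since $128\gamma_s^2\le32\gamma_s$,
$$\sum_{s<t}(\ell_s+128\gamma_s^2)\le40\Gamma_t .$$

Put $M_t=\sum_{s<t}\big(2x_s(\xi_s-\bar\xi_s)-x_s^2/4\big)$. Because $|\xi_s|\le\sigma$, Hoeffding's lemma gives
$$E\Big[\exp\Big(\frac{x_s(\xi_s-\bar\xi_s)}{4\sigma^2}\Big)\,\Big|\,\mathcal F_s\Big]\le\exp\Big(\frac{x_s^2}{32\sigma^2}\Big).$$
Thus $\exp(M_t/(8\sigma^2))$ is a nonnegative supermartingale that starts at 1. By the maximal inequality, $M_t\le8\sigma^2\log(1/\delta)$ for all $t$, with probability at least $1-\delta$. Summing the second bound of Lemma 3 completes the proof. **q.e.d.**

## 6 Proof of Theorem 1

By the Cauchy–Schwarz inequality, $(z'e_t)^2\le(z'C_tz)V_t$ for every vector $z$. Therefore,
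$$\|e_t\|^2\le\tau_tV_t,\qquad\|\Phi'e_t\|_\infty^2\le\bar v_tV_t .\tag{8}$$
Bellman's equation gives $|\bar\xi_t|\le(1+\alpha)\epsilon\le2\epsilon$. On the event of Lemma 4, we thus have
$$V_t\le R_t+8\epsilon^2t\qquad\text{for all }t.\tag{9}$$

For part (a), take $r^\circ=r^*$, so that $\epsilon=0$. Then $V_t=O(1+\Gamma_t)$, and (8) and Lemma 2(a) show that $e_t\to0$. This holds with probability at least $1-\delta$ for every $\delta$, and hence with probability 1.

Part (b) follows from (8), (9), and the bound $\tau_t\le20/(\rho^2t)$.

For part (c), let $t\le s<2t$. Since $n_s-1\ge s\ge t$, inequality (9) gives
$$V_s\le(n_s-1)\Big(8\epsilon^2+\frac{R_{2t}}t\Big).$$
Convexity, (8), and Lemma 2(b) now yield
$$\|\Phi'(\bar r_t-r^\circ)\|_\infty^2\le\frac1t\sum_{s=t}^{2t-1}\bar v_sV_s\le\frac{8(16K+2t)}{\kappa^2\omega t}\Big(8\epsilon^2+\frac{R_{2t}}t\Big).$$
For $t\ge16K$, the first factor on the right is at most $24/(\kappa^2\omega)$. The triangle inequality gives the stated bound.

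Finally, choose $r^\circ$ to minimize $\epsilon$. We have $R_{2t}/t\to0$, $\kappa\sqrt\omega\le1$, and $1+5\sqrt8<16$. Since $\delta$ is arbitrary, the last assertion follows. **q.e.d.**

## 7 The Case of a Finite Ensemble

The exact rule keeps a matrix that is updated from the transitions. The question of Section 1 asked for a sampler that sees only weights, and the ensemble rule is such a sampler.

We cannot simply treat the ensemble as an independent sample with covariance $C_t$, because its own fluctuations determine the states on which it is trained. A similar difficulty arises in linear bandits, where Janz et al. (2024) use an ensemble that grows logarithmically with the horizon. Here a fixed size suffices.

**Theorem 2** *Suppose that Assumptions 1–3 hold for the ensemble rule, that the step sizes are given by (4), and that $J^*=\Phi'r^*$. If*
$$\nu=m-K-3>16/\rho,$$
*then all of the learners converge to $r^*$ with probability 1. More precisely, with probability 1,*
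$$\|r_t-r^*\|^2\le t^{-1+16/(\rho\nu)+o(1)} .$$

For a normalized basis and $\theta=1$, the condition reads $m>K+3+16K/(1-\alpha^2)$.

Take $r^\circ=r^*$, and let $U_t$ be the $K\times m$ matrix with columns $u_t^k$. By (2),
$$U_{t+1}=B_t(U_t+f_t\eta_t'),$$
where $\eta_t\sim N(0,I_m)$. In this section only, we redefine $C_t=U_tU_t'/\nu$. We define $\tau_t$, $V_t$, $\ell_t$, and the quantity $\Delta_t$ of Lemma 3 from this matrix. Let $\mathcal G_t$ consist of $\mathcal F_t$ together with $j_t$, so that $\eta_t$ is independent of $\mathcal G_t$.

The next lemma shows that the finite ensemble obeys the earlier estimates up to a term of order $1/\nu$.

**Lemma 5** *With probability 1, every $C_t$ is positive definite. We have $\det C_{t+1}=b_t^2D_t\det C_t$, where*
$$E[1/D_t\mid\mathcal G_t]\le e^{-\ell_t}.$$
*Furthermore,*
$$E[V_{t+1}\mid\mathcal G_t]\le(1+\ell_t/\nu)V_t+\Delta_t .$$

**Proof:** We begin with a fact about a noncentral chi-square variable $X$ with $\nu+4$ degrees of freedom and noncentrality $\lambda$. Its law is a mixture of central chi-square laws with $\nu+4+2L$ degrees of freedom, where $L$ is Poisson with mean $\lambda/2$. Hence $E[1/X]=E[1/(\nu+2+2L)]$. The Poisson identity $\lambda E[F(L)]=E[2LF(L-1)]$ gives
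$$\lambda E[1/X]=E\Big[\frac{2L}{\nu+2L}\Big]=1-\nu E\Big[\frac1{\nu+2L}\Big]\le1-\nu E[1/X].$$
That is,
$$E[1/X]\le\frac1{\lambda+\nu}.\tag{10}$$

The matrix $U_0$ has rank $K$ with probability 1. Suppose that $U_t$ does, condition on $\mathcal G_t$, and omit time subscripts. The case $f=0$ is immediate, so assume $f\ne0$.

Put $\tilde U=U+f\eta'$. Then $D=\det(\tilde U\tilde U')/\det(UU')$. When $D>0$, the matrix $B_t$ cancels from $V_{t+1}$, leaving
$$V_{t+1}=\nu\min\{\|w\|^2:\tilde Uw=e+f\xi\}.$$
All quantities in the lemma are unchanged if $U$, $e$, and $f$ are multiplied on the left by a common invertible matrix. They are also unchanged if $U$ and $\eta'$ are multiplied on the right by a common orthogonal matrix, which preserves the law of $\eta$. We may therefore assume that
$$U=[\,I_K\ \ 0\,],\qquad f=(a,0,\dots,0)',\qquad a>0 .$$
In these coordinates, $C=I/\nu$ and $\ell=\log(1+\nu a^2)$.

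Rows $2,\dots,K$ of $\tilde U$ are coordinate vectors. Deleting the corresponding entries from its first row leaves
$$z=(1+a\eta^1,\ a\eta^{K+1},\dots,a\eta^m)\in\Re^{\nu+4}.$$
Thus $D=\|z\|^2$, which is positive with probability 1. Applying (10) to $D/a^2$, with $\lambda=1/a^2$, gives $E[1/D]\le1/(1+\nu a^2)$.

The equation $\tilde Uw=e+f\xi$ forces $w(k)=e(k)$ for $2\le k\le K$. It imposes one linear condition, with coefficient vector $z$, on the remaining coordinates. Writing $Q=\sum_{k=2}^Ke(k)^2$, we obtain
$$\frac{V_{t+1}}\nu=Q+\frac1D\Big(e(1)+a\xi-a\sum_{k=2}^K\eta^ke(k)\Big)^2 .$$
The variables $\eta^2,\dots,\eta^K$ are independent of $D$. Hence
$$E[V_{t+1}]\le\nu Q+\frac{\nu(e(1)+a\xi)^2}{1+\nu a^2}+\frac{\nu a^2}{1+\nu a^2}\,Q .$$
The first two terms sum to $(e+f\xi)'(C+ff')^{-1}(e+f\xi)=V+\Delta$. The last is at most $\ell V/\nu$. **q.e.d.**

**Proof of Theorem 2:** All asymptotic statements below hold with probability 1, with constants that may depend on the sample path.

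We first bound the trace. We have
$$E[C_{t+1}\mid\mathcal G_t]=B_tC_tB_t'+(m/\nu)\gamma_t^2\phi_t\phi_t' .$$
Since $v_t(i)=\nu\,\phi(i)'C_t\phi(i)$, Lemma 1 applies and gives
$$E[\tau_{t+1}\mid\mathcal F_t]\le(1-4/n_t)\tau_t+(m/\nu)\gamma_t^2 .$$
For $0<p<1$, it follows that
$$E[n_{t+1}^p\tau_{t+1}\mid\mathcal F_t]\le n_t^p\tau_t+(m/\nu)\,n_{t+1}^p\gamma_t^2 .$$
The last terms are summable, so $n_t^p\tau_t$ is bounded by the supermartingale convergence theorem. Thus $\tau_t\le t^{-1+o(1)}$.

We next bound the sum of the $\ell_t$. By Lemma 5, $\prod_{s<t}(e^{\ell_s}/D_s)$ is a nonnegative supermartingale, so it is bounded. Since $\tau_t$ is bounded, so is $\det C_t$. Using (6),
$$\sum_{s<t}\ell_s\le\log\det C_t-2\sum_{s<t}\log b_s+O(1)\le4\Gamma_t+O(1).$$
Define the $\mathcal F_t$-measurable variable
$$\bar\ell_t=\log\Big(1+\frac{\gamma_t^2\phi_t'C_t^{-1}\phi_t}{(1-2\gamma_t)^2}\Big).$$
By (6) and the inequality $\log(1+ax)\le a\log(1+x)$, valid for $a\ge1$ and $x\ge0$,
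$$\ell_t\le\bar\ell_t\le\Big(\frac{1+\gamma_t/4}{1-2\gamma_t}\Big)^2\ell_t .$$
Therefore $\sum_{s<t}\bar\ell_s\le(16/\rho+o(1))\log t$.

Finally, $\bar\xi_t=0$ because $J^*=\Phi'r^*$. Lemmas 3 and 5 then show that $W_t=V_t+\nu\sigma^2$ satisfies
$$E[W_{t+1}\mid\mathcal F_t]\le\Big(1+\frac{\bar\ell_t+128\gamma_t^2}{\nu}\Big)W_t .$$
Conditionally on $U_0$, the process $W_t\exp\big(-\sum_{s<t}(\bar\ell_s+128\gamma_s^2)/\nu\big)$ is a nonnegative supermartingale, and so it is bounded. Hence $V_t\le t^{16/(\rho\nu)+o(1)}$.

The stated rate follows from $\|e_t\|^2\le\tau_tV_t$. The other learners have the same limit, since $\sum_k\|u_t^k\|^2=\nu\tau_t\to0$. **q.e.d.**

## 8 Changing Policies

Lemmas 1–4 use the transition probabilities only through $\bar\xi_t$. They therefore remain valid when the chain changes in response to the weights.

Consider a finite Markov decision problem, and let $S$ be its set of state–action pairs. Given $i_t$, the simulator returns a next state. The pair $j_t$ consists of this state and the action assigned to it by an $\mathcal F_t$-measurable deterministic policy $\mu_t$. If $\mu_t$ is greedy for $\Phi'r_t$, then (1) is Q-learning. Let $J^\mu$ be the state–action cost-to-go function of a policy $\mu$, and let $J^*$ be the optimal one.

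**Theorem 3** *Suppose that Assumptions 1–3 hold for the exact rule, with step sizes (4).*

*(a) For any choice of the policies $\mu_t$, every sample path satisfies*
$$\sup_t\|r_t\|^2\le\frac{20}{\rho^2}\big(\|r_0\|^2+g_{\max}^2\big).$$

*(b) Suppose that $J^\mu$ is representable for every deterministic policy $\mu$. Let $t_{k+1}/t_k\to\infty$, and on $[t_k,t_{k+1})$ use a policy $\mu^k$ that is greedy for $\Phi'r_{t_k}$. Then $\Phi'r_t\to J^*$ with probability 1.*

**Proof:** With $r^\circ=0$, Lemma 4 gives $V_t\le\|r_0\|^2+tg_{\max}^2$. Part (a) follows from (8) and Lemma 2(b).

For (b), write $J^\mu=\Phi'r^\mu$, and apply Lemma 4 to each of the finitely many vectors $r^\mu$. When $r^\circ=r^{\mu^k}$, we have $\bar\xi_s=0$ for $t_k\le s<t_{k+1}$. Hence, with probability 1,
$$\|r_{t_{k+1}}-r^{\mu^k}\|^2=O\Big(\frac{t_k+\log t_{k+1}}{t_{k+1}}\Big)\to0 .$$
Since there are finitely many policies, $\mu^{k+1}$ is exactly greedy for $J^{\mu^k}$ for all large $k$. Policy iteration terminates finitely, so eventually $J^{\mu^k}=J^*$. Taking $\Phi'r^\circ=J^*$, we then have $\bar\xi_s=0$ for all large $s$. Lemmas 2(b) and 4, together with (8), give $r_t\to r^\circ$. **q.e.d.**

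Boundedness is known for on-line methods whose behavior policy is suitably tied to the current estimate (Gordon, 2000; Meyn, 2024). Part (a) needs no behavior policy or ergodicity, and its bound is deterministic.

## 9 The Importance of Feedback

We first show that the threshold in Assumption 3 is exact, using the two-state mechanism of Tsitsiklis and Van Roy (1996). Let $K=1$, $\phi(1)=\sqrt\theta$, and $\phi(2)=1$. Let every transition lead to state 2 at zero cost. Sampling state 1 always attains the fraction $\theta$ of the largest disagreement, and it gives
$$r_{t+1}=\big(1+\gamma_t\sqrt\theta(\alpha-\sqrt\theta)\big)r_t .$$
For $r_0\ne0$, the iterates diverge if $0<\theta<\alpha^2$, and they never move if $\theta=\alpha^2$.

Our sampler knows the basis functions, whereas the divergence theorem of Tsitsiklis and Van Roy chooses them after $q$. The next theorem shows that this knowledge alone does not explain our results. Its construction hides a direction from a nonadaptive sampler, an idea that Zanette (2021) used for lower bounds in batch learning.

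**Theorem 4** *Fix $\alpha\in(0,1)$ and step sizes satisfying Assumption 4. For all sufficiently large $K$, there are a finite state space, a normalized basis, and a number $N\ge e^{\alpha^2K/16}$ with the following properties. All costs are zero, so that $r^*=0$.*

*(a) For every distribution $q$, there are a chain and an $r_0$ for which $q$-sampled TD(0) has $E[r_t]\not\to0$. If $\sum_iq(i)\phi(i)\phi(i)'$ is nonsingular, they can be chosen so that $\|E[r_t]\|\to\infty$.*

*(b) Suppose that the sequence $(i_t)$ is generated in advance, possibly at random, without knowledge of the chain or of $r_0$. For every $t$, there are a chain and a unit vector $r_0$ such that*
$$\|E[r_t]\|\ge\exp(-2\Gamma_t/N).$$

**Proof:** Two independent uniform vectors in $\{\pm K^{-1/2}\}^K$ have an inner product exceeding $\alpha/2$ in absolute value with probability at most $2e^{-\alpha^2K/8}$. A union bound therefore gives $\lfloor e^{\alpha^2K/16}\rfloor$ such vectors with all pairwise inner products at most $\alpha/2$ in absolute value.

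Add the $K$ coordinate vectors, and call the resulting unit vectors $x_1,\dots,x_N$. For large $K$, we have $N>2K$ and $|x_k'x_l|\le\alpha/2$ whenever $k\ne l$. Take $2N$ states, with feature vectors $\pm x_k$. The coordinate vectors ensure that $\omega=1/K$.

For each $l\le N$ and $c\in\{1,2\}$, define a chain as follows. From a state with features $\phi\ne\pm x_l$, move to $\pm x_l$ with probabilities $(1\pm c\,\phi'x_l/\alpha)/2$. From $x_l$ or $-x_l$, move to each of these two states with probability $1/2$. When $\pm x_k$ is sampled, the conditional mean of $B_t$ is $I+\gamma_tA_k$, where
$$A_k=x_kx_k'(c\,x_lx_l'-I)\quad(k\ne l),\qquad A_l=-x_lx_l' .$$

For (a), let $q_k$ be the total probability of $\pm x_k$, and put $G=\sum_kq_kx_kx_k'$. If $G$ is singular, the component of $r_t$ in its null space never changes. Otherwise, $\sum_lq_lx_l'G^{-1}x_l=K$, so some $l$ has $q_lx_l'G^{-1}x_l<1/2$. For this $l$ and $c=2$,
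$$A=\sum_kq_kA_k=2(Gx_l-q_lx_l)x_l'-G,$$
and therefore
$$\det(-A)=(2q_lx_l'G^{-1}x_l-1)\det G<0 .$$
Thus $A$ has a real eigenvalue $\lambda>0$. If $r_0$ is a corresponding eigenvector, then $E[r_t]=\prod_{s<t}(1+\lambda\gamma_s)\,r_0$, whose norm tends to infinity.

For (b), let $I_l$ be the set of times $s<t$ at which $\pm x_l$ is sampled. Some $l$ satisfies $E[\sum_{s\in I_l}\gamma_s]\le\Gamma_t/N$. Take this $l$, together with $c=1$ and $r_0=x_l$. Then $A_kx_l=0$ for $k\ne l$, and $A_lx_l=-x_l$. Conditioning on the sampled states gives
$$E[r_t]=E\Big[\prod_{s\in I_l}(1-\gamma_s)\Big]x_l .$$
The result follows from $1-\gamma_s\ge e^{-2\gamma_s}$ and Jensen's inequality. **q.e.d.**

Since $\Gamma_t\le t/4$, a predetermined sampler needs more than $e^{\alpha^2K/16}$ iterations to guarantee that the error is halved. On the same problems, Theorem 1(b) requires a number of iterations that is polynomial in $K$.

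## 10 Conclusions

One-step TD(0) can be made reliable without following the chain and without changing its update. It is enough to sample a state at which the learners disagree about as much as they could at any successor. The proof has two parts. The sampling rule makes the trace of the covariance shrink, and the error measured relative to that covariance is unaffected by the matrices that cause divergence.

Several questions remain open. When $J^*$ is not representable, our bounds cover only the exact rule with step sizes (4), and we do not know whether a smoothed rule converges to a point. We also do not know the smallest ensemble that suffices. Theorem 4(b) proves that predetermined time-varying samplers are slow, but it does not prove that they diverge. Finally, our bounds count simulated transitions and not the work of finding a state of large disagreement, which can be substantial in a large state space.
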